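# The Exact Trade-off Between Invariance and Disentanglement in Noisy Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achille and Soatto showed that the noise in the weights of a layer fixes the sum of two quantities: the information the layer keeps about its input, and the total correlation of its units. We determine, in their Gaussian model, how small the second term can be when the layer must solve the task. Suppose that a task of entropy $H$ is solved with error $e^{-\ell}$, where $1\ll\ell\ll H$, and that at most $\lambda H$ nats are kept about nuisances. We prove that the least possible total correlation is $(c_\alpha(\lambda)+o(1))\sqrt{H\ell}$, where $c_\alpha$ is explicit and $\alpha$ is the noise level. The function $c_\alpha$ is strictly decreasing, so at the optimum invariance and disentanglement compete. We also find the exact constant for tasks with few classes, and show that a stack of $L$ layers needs total correlation of order at least $\log L$ in almost every layer. The lower bounds come from shifting and dilating the Föllmer process of each class. The matching examples can be realized with log-normal weights.

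## 1 Introduction

A good representation is usually asked to be *invariant* to nuisances, and to be *disentangled*, in the sense that its components are nearly independent. Achille and Soatto (2018) tie both properties to the information in the weights. If the weights of a layer carry multiplicative log-normal noise of parameter $\alpha$, then under a Gaussian approximation its output $z$ satisfies

$$I(z;x)+\mathrm{TC}(z)\approx \dim(z)\,g(\alpha),\qquad g(\alpha)=-\tfrac12\log(1-e^{-\alpha}),\tag{1}$$

where TC is the total correlation. Increasing $\alpha$ removes information from the weights and lowers the right-hand side. From this they infer that invariance and disentanglement improve together.

However, (1) does not say how the sum is divided, and it does not use the requirement that $z$ be sufficient for the task. As far as (1) can tell, a layer of just the right width could spend its whole budget on the label, and be sufficient, invariant and disentangled at once. *Once a noisy layer has to solve the task, how disentangled can it be, and does invariance help or hinder?*

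We answer this question with matching lower bounds and constructions. We show that: (a) the least total correlation of a sufficient layer obeys an exact asymptotic law at every width, and it increases with the weight noise; (b) this law yields the whole frontier between invariance and disentanglement, along which one is gained only by losing the other; (c) with few classes a different exact law holds, attained by a simplex; (d) stacking layers forces entanglement, however slowly the final error tends to zero. Results (a) and (b) are the main contribution.

### 1.1 Related work

Achille, Paolini and Soatto (2019) revisit the link between weights and activations using Fisher information, and Press et al. (2019) extend the bound (1) to autoencoders. These works give upper bounds. The splitting of a Gaussian rate term into information, total correlation and marginal terms is standard for variational autoencoders (Chen et al., 2018).

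A noisy layer is a Gaussian channel in which nuisances act as randomness in the encoder. Without nuisances, total correlation is the gap to capacity. The constant at the invariant end of our frontier is therefore the known moderate-deviations constant of the Gaussian channel (Polyanskiy and Verdú, 2010). With nuisances this reduction fails, because nobody is required to decode them. Polyanskiy and Verdú (2014) bound the divergence of a code's output from white noise from above. Our construction is a spherical superposition code (Cover, 1972; Scarlett and Tan, 2015). Tan (2026) proves that such codes are second-order optimal for the Gaussian broadcast channel, where both messages must be decoded.

The closest technique is that of Eldan and Lee (2018), refined by Lehec (2016) and Shaposhnikov (2026). Eldan and Lee perturb the Föllmer drift to prove that the log-likelihood ratio of a smoothed density cannot concentrate. We borrow this idea, and their dimension-free anti-concentration already accounts for the scale $\sqrt H$. A dimension-free bound cannot detect the trade-off, however, since invariance is governed by the width. Our new step is to combine the shift with a dilation, relative to a Gaussian whose variance is matched to the rate. This gives the sharp constant at every width.

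## 2 Preliminaries

The task $y$ is uniform on $M\ge2$ classes, and $H=\log M$. We write $N=\dim(z)$, $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, and $\varphi=\varphi_1$. The total correlation is $\mathrm{TC}(z)=\mathrm{KL}(p(z)\,\|\prod_ip(z_i))$.

Exact sufficiency is impossible under Gaussian noise, so we call $z$ **$\ell$-sufficient** if some classifier has $\mathbb P(\hat y(z)\neq y)\le e^{-\ell}$. All limits are taken as $\ell\to\infty$ with $\alpha$ fixed, while $M$ and $N$ may depend on $\ell$.

### 2.1 Modeling assumptions

Let $z=(\epsilon\odot\hat W)x$, with independent $\epsilon_{ij}\sim\log\mathcal N(-\alpha/2,\alpha)$ and centered, uncorrelated inputs. The weight noise then accounts for a fraction $1-e^{-\alpha}$ of the variance of each unit. Put

$$s^2=1-e^{-\alpha},\qquad g=g(\alpha)=-\log s .$$

Equation (1) is derived for large $\dim(x)$, where the noise is taken to be Gaussian and its variance concentrates. Scaling each unit to variance one gives the following model. We return to log-normal weights in Section 5.

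**Definition.** A *Gaussian layer* is $z=u+s\xi$, where $u=u(x)\in\mathbb R^N$ has $\mathbb Eu_i=0$ and $\mathbb Eu_i^2=1-s^2$, and $\xi\sim\mathcal N(0,I)$ is independent of $(y,x)$.

Achille and Soatto also assume that the marginals $p(z_i)$ are approximately Gaussian. We keep track of this assumption through

$$J(z)=\sum_i\mathrm{KL}(p(z_i)\,\|\,\mathcal N(0,1)),\qquad D(z)=\mathrm{KL}(p(z)\,\|\,\varphi)=\mathrm{TC}(z)+J(z).$$

Computing $\mathbb E_x\mathrm{KL}(p(z|x)\|\varphi)$ in two ways gives the exact form of (1):

$$I(z;y)+I(z;x|y)+D(z)=Ng.\tag{2}$$

Our lower bounds are for $D$, and our constructions have $J\to0$. Together they determine the least total correlation among layers with Gaussian marginals in the sense that $J$ is negligible compared with the bound.

### 2.2 Sensitivity to nuisances

Let $n$ be a nuisance, that is, $n$ is independent of $y$ and $(y,n)\to x\to z$. Then

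$$I(z;n)\le I(z;n|y)\le I(z;x|y).$$

The task-nuisance decomposition $x=f(y,n)$ of Achille and Soatto gives a nuisance with $I(z;n)\ge I(z;x|y)-H(y|z)$. By Fano's inequality $H(y|z)=o(H)$ for an $\ell$-sufficient layer. Thus $I(z;x|y)$ is, up to $o(H)$, the sensitivity to the worst nuisance.

## 3 The frontier of optimal representations

For a rate $R>0$, define $V(R)$ by

$$\frac1{V(R)}=\frac1{s^2(e^{2R}-1)}+\frac1{1+s^2}.$$

**Proposition 3.1 (Exact law at every width, Appendices A.3 and B.1).** *Let $\ell=o(H)$, let $N$ be arbitrary, and put*

$$t^*=\sqrt{2N\,V(H/N)\,\ell}.$$

*(a) Every $\ell$-sufficient Gaussian layer of width $N$ has $D(z)\ge(1-o(1))\,t^*$.*

*(b) If $Ng\ge H+(1+\tau)t^*$ for some fixed $\tau>0$, there are $\ell$-sufficient Gaussian layers of width $N$ with $J(z)\to0$ and $\mathrm{TC}(z)\le(1+o(1))\,t^*$.*

Some condition on the width is needed in (b), by (2). Notice that $V(R)$ is strictly increasing in $s$. For a given width, task and accuracy, removing information from the weights lowers the sum in (1), but raises the least achievable total correlation.

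By (2), any width that is not needed for the task must be filled with nuisances or with correlation. The width can therefore be eliminated in favor of invariance.

**Proposition 3.2 (Invariance against disentanglement, Appendix C.1).** *Let $\ell=o(H)$ and $0\le\lambda<\infty$. Among $\ell$-sufficient Gaussian layers of any width with $I(z;x|y)\le(\lambda+o(1))H$, the least value of $D(z)$ is*

$$(c_\alpha(\lambda)+o(1))\sqrt{H\ell},\qquad c_\alpha(\lambda)=\sqrt{\frac{2V(R)}{R}}\quad\text{at }R=\frac g{1+\lambda}.$$

*It is attained with $J(z)\to0$. The function $c_\alpha$ decreases strictly from $c_\alpha(0)=\sqrt{(1-s^4)/g}$ to $c_\alpha(\infty)=2s$. The latter is the optimal constant when nuisances are unconstrained.*

Some values of the constant are:

| $\alpha$ | $\lambda=0$ (invariant) | $\lambda=1$ | $\lambda=\infty$ |
|---|---|---|---|
| 0.001 | 0.54 | 0.19 | 0.06 |
| 0.01 | 0.66 | 0.38 | 0.20 |
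| 0.1 | 0.92 | 0.78 | 0.62 |
| 1 | 1.62 | 1.61 | 1.59 |

Insisting on invariance multiplies the optimal total correlation by $\sqrt{\sinh(2g)/(2g)}$. This factor is always greater than one, and is unbounded as $\alpha\to0$.

**Remark 3.3 (Why nuisances help).** In our optimal layer each class is a cloud of codewords, one for each value of a discrete nuisance. The classifier succeeds if it recognizes either the cloud or the individual codeword. The noise has to defeat both tests, and this is the origin of the two terms in $1/V$.

## 4 Few classes and many layers

When the number of classes is small compared with the required accuracy, the optimum has a different form.

**Proposition 4.1 (Few classes, Appendices A.2 and B.2).** *Let $H=o(\ell)$. Among $\ell$-sufficient Gaussian layers of any width, the least value of $D(z)$ is*

$$(2+o(1))\,(1-1/M)\,s^2\ell ,$$

*and it is attained with $J(z)\to0$.*

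For fixed $M$ the construction places the class means on a regular simplex, the geometry observed by Papyan, Han and Donoho (2020). A single bound connects the two regimes.

**Proposition 4.2 (All regimes, Appendices A.2 and B.2).** *Uniformly in $M\ge2$ and $N$, every $\ell$-sufficient Gaussian layer has*

$$D(z)\ge(1-o(1))\big(2s\sqrt{H\ell}+s^2\ell\big).$$

*With a suitable width, this is attained up to a factor depending only on $\alpha$, with $J(z)\to0$.*

One might think that large $\ell$ matters only for very accurate classifiers. In fact, depth imposes it.

**Corollary 4.3 (Stacking forces entanglement, Appendix C.2).** *Let $y\to u_1\to z_1\to\cdots\to u_L\to z_L$ be a Markov chain of Gaussian layers, with arbitrary maps from $z_k$ to $u_{k+1}$. Suppose that $L\to\infty$ and that $z_L$ classifies $y$ with error tending to zero. Then all but $L/\log L$ of the layers obey the lower bounds of Propositions 3.1, 4.1 and 4.2, each in its regime, with $\ell=\log L$. If stochastic maps between layers are allowed, the corresponding upper bounds can be attained in all layers simultaneously.*

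## 5 Connection with log-normal weights

The results transfer to the original weight model in both directions.

**Proposition 5.1 (Appendix C.3).**

*(a) Let $z=(\epsilon\odot\hat W)x$ be $\ell$-sufficient, with centered uncorrelated inputs and units of variance one. Suppose that $\mathbb E_x\mathrm{TV}\big(p(z|x),\mathcal N(\hat Wx,s^2I)\big)\le e^{-\ell}$. Then the lower bounds of Propositions 3.1, 4.1 and 4.2 hold for $z$.*

*(b) Each layer that we construct is a limit, as $\dim(x)\to\infty$, of log-normal layers whose inputs are centered, uncorrelated and of bounded kurtosis. The classification error, $\mathrm{TC}(z)$, $J(z)$ and $I(z;x|y)$ all converge.*

## 6 Discussion and conclusion

The duality between weights and activations cannot be strengthened to say that a sufficient layer becomes fully disentangled. In the model where the duality was derived, the best possible total correlation grows with the noise, with the depth, and with the invariance demanded. On the positive side, for tasks with many classes it can be a vanishing fraction of the task entropy.

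The lower bounds hold for every input distribution and every training procedure. The constructions choose the input distribution, so they show that no better bound holds in this generality. They do not show that gradient descent finds optimal layers. We have not determined the constant when $\ell$ is comparable to $H$, or when the error is held fixed.

## Appendix A. Proofs of the lower bounds

We pass freely to subsequences, and write "whp" for "with probability tending to one". For use in Corollary 4.3, we assume only the following weak form of sufficiency.

**(S)** There are a classifier $\hat y$ and an event $G$, with $(y,u,1_G)$ independent of $\xi$, such that $\mathbb P(G)\to1$ and $\mathbb P(G,\ \hat y(z)\ne y)\le e^{-\ell}$.

Set $u$ to zero when it falls outside a large ball, and remove that event from $G$. This preserves (S) and changes the law of $z$ by $o(1)$ in total variation. We may therefore assume that $u$ is bounded, with $\mathbb E|u|^2\le N(1-s^2)$, provided that we bound $D=\mathrm{KL}(p'\|\varphi)$ for every law $p'$ with $\mathrm{TV}(p',p)\to0$. Here $p$ is the density of $z$. Let $p_y$ be its density given $y$, and put

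$$F=\log\frac{p_y(z)}{\varphi(z)}.$$

### A.1 Perturbing the Föllmer process

**Lemma A.1.** *For any $\Lambda>0$, which may depend on $\ell$,*

$$D\ge\mathbb E\min\{(F-H)_+,\Lambda\}-o(\Lambda)-\log2 .$$

*Proof.* The function $\psi=\min\{(\log (p/\varphi))_+,\Lambda\}$ has $\int e^\psi\varphi\le2$. The Donsker–Varadhan inequality gives $D\ge\int\psi\,dp'-\log2$. Replace $p'$ by $p$, at a cost $o(\Lambda)$, and use $p\ge p_y/M$. ∎

Fix $\sigma\in[s,1]$. Let $X_t=tz+\sigma\beta_t$ for $0\le t\le1$, where $\beta$ is an independent standard Brownian bridge. Let $Q$ be the law of $\sigma$ times a standard Brownian motion. When $z$ has density $q$, the path $X$ has law $(q/\varphi_\sigma)(X_1)\,Q$.

For a process $a$, write $\bar a=\int_0^1a_t\,dt$ and $\|a\|^2=\int_0^1|a_t|^2dt$, so that $|\bar a|\le\|a\|$. Write $a^{[b]}$ for $a$ set to zero once $\int_0^t|a|^2$ reaches $b^2$.

We use Föllmer's representation (Lehec, 2013; Eldan and Lee, 2018, Section 2.2). Given $y$, there is a standard Brownian motion $B$, adapted to $X$, such that

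$$dX_t=\sigma\,dB_t+w_t\,dt,\qquad \log\frac{p_y(z)}{\varphi_\sigma(z)}=\frac1\sigma\int_0^1 w\cdot dB+\frac{\|w\|^2}{2\sigma^2}.\tag{3}$$

The drift is

$$w_t=\frac{\mathbb E[z|y,X_t]-X_t}{1-t}=\frac{\sigma^2\,\mathbb E[u|y,X_t]+(s^2-\sigma^2)X_t}{ts^2+(1-t)\sigma^2}.$$

The Jacobian of $\mathbb E[u|y,X_t]$ is $\mathrm{Cov}(u|y,X_t)$ divided by the last denominator. Since $u$ is bounded, the drift is Lipschitz in $X_t$, uniformly in $t$. The exponential supermartingale gives, for all $b,k>0$,

$$\mathbb P\Big(\Big|\int w\cdot dB\Big|>\frac k2\Big(\frac{\|w\|^2}b+b\Big)\Big)\le2e^{-k^2/2}.\tag{4}$$

Now let $a$ be adapted to $X$, possibly depending on $y$, with $\|a\|\le b$. For $\eta\ge0$ define

$$\tilde z=(1+\eta)(z-\bar a),\qquad S(a)=\frac1{\sigma^2}\Big(\int a\cdot dX-z\cdot\bar a\Big),$$

$$\Gamma=N\log(1+\eta)+S(a)-\frac{\|a\|^2-|\bar a|^2}{2\sigma^2},$$

$$\mathrm{Cost}=\frac{|\tilde z-u|^2-|z-u|^2}{2s^2}-\Gamma,\qquad \mathrm{Gain}=\Gamma-\frac{|\tilde z|^2-|z|^2}2 .$$

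The next lemma says that a perturbation costing less than $\ell$ rarely changes the decision, and that $F-H$ must then be essentially at least its gain.

**Lemma A.2.** *We have $\mathbb Ee^{-\mathrm{Cost}}=1$, and for every $r>0$,*

$$\mathbb P(\hat y(\tilde z)\ne y,\ \mathrm{Cost}\le\ell-r)\le e^{-r}+\mathbb P(G^c),\tag{5}$$

$$\mathbb P(\hat y(\tilde z)=y,\ F\le H+\mathrm{Gain}-r)\le e^{-r}.\tag{6}$$

*Proof.* Fix $y$, and let $Z=\exp\big(\sigma^{-2}\int a\cdot dX-\|a\|^2/(2\sigma^2)\big)$. Girsanov's theorem applies because $\|a\|\le b$. It shows that $X_1-\bar a$ has density $\varphi_\sigma$ under the measure $Z\,Q$. Moreover,

$$e^\Gamma=Z\,(1+\eta)^N\,\frac{\varphi_\sigma(z)}{\varphi_\sigma(z-\bar a)}.$$

Hence, whenever $X$ has law $(q/\varphi_\sigma)(X_1)\,Q$ for a positive density $q$, every $\psi\ge0$ satisfies

$$\mathbb E\big[e^\Gamma\psi(\tilde z)/q(z)\big]=\int\psi .$$

First condition on $(y,u,1_G)$, so that $q=\varphi_s(\cdot-u)$. The choice $\psi=q$ gives $\mathbb Ee^{-\mathrm{Cost}}=1$. The choice $\psi=q\,1_{\{\hat y\ne y\}}$ gives

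$$\mathbb E\big[e^{-\mathrm{Cost}};\ G,\ \hat y(\tilde z)\ne y\big]\le e^{-\ell}.$$

Next condition on $y$ alone, so that $q=p_y$, and take $\psi=\varphi\,1_{\{\hat y=y\}}$. Since the decision regions partition $\mathbb R^N$,

$$\mathbb E\big[e^{\mathrm{Gain}-F};\ \hat y(\tilde z)=y\big]=e^{-H}.$$

Markov's inequality gives (5) and (6). ∎

**Lemma A.3.** *Let $\|a\|\le b$ and $\Xi(a)=S(a)+\xi\cdot\bar a/s$. Then $\mathbb P(\pm\Xi(a)>kb/s)\le e^{-k^2/2}$. If $b=s(\sqrt{2\ell}-k)>0$ and $k\to\infty$, then $\hat y(z-\bar a)=y$ whp.*

*Proof.* Take $\eta=0$ and the perturbation $\theta a$, for any real $\theta$. Since $\sigma\ge s$,

$$\mathrm{Cost}=-\theta\,\Xi(a)+\frac{\theta^2}2\Big(\frac{|\bar a|^2}{s^2}+\frac{\|a\|^2-|\bar a|^2}{\sigma^2}\Big)\le-\theta\,\Xi(a)+\frac{\theta^2b^2}{2s^2}.$$

Thus $\mathbb Ee^{\theta\Xi(a)}\le e^{\theta^2b^2/(2s^2)}$, which gives the tail bound. For $\theta=1$ and the stated $b$, whp

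$$\mathrm{Cost}\le kb/s+b^2/(2s^2)=\ell-k^2/2 .$$

Now apply (5). ∎

### A.2 Bounds independent of the width

In this subsection $\sigma=1$, so the left side of the second identity in (3) is $F$.

**Lower bound in Proposition 4.1.** Let $k=\ell^{1/4}$ and $b=s(\sqrt{2\ell}-k)$. Solve the equation in (3) for every class $j$ with the same $B$, obtaining paths $X^j$ and drifts $w^j$. The drifts are Lipschitz, so these are nonanticipating functions of $B$, and $X^y=X$. Let $y'$ be an independent uniform label. Then $y$, $y'$ and $B$ are independent.

Apply Lemma A.3, conditionally on $y'$, to $a=\big((w^y-w^{y'})/2\big)^{[b]}$. On the event $\|w^y-w^{y'}\|<2b$, the perturbed point is the midpoint $(X^y_1+X_1^{y'})/2$. Apart from an event of probability $o(1)$, it is classified as $y$. By symmetry, the same holds with $y'$ in place of $y$. Therefore

$$\mathbb P\big(y\ne y',\ \|w^y-w^{y'}\|<2b\big)\to0 .$$

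We finish with Plotkin's averaging argument. Put $\tilde w^j=w^j1_{\{\|w^j\|\le2b\}}$ and $q=\mathbb P(\|w^y\|>2b)$. Given $B$, the processes $\tilde w^y$ and $\tilde w^{y'}$ are i.i.d., so

$$2\,\mathbb E\|\tilde w^y\|^2\ge\mathbb E\|\tilde w^y-\tilde w^{y'}\|^2\ge4b^2\big(1-1/M-2q-o(1)\big).$$

It follows that

$$\mathbb E\min\{\|w\|^2,4b^2\}=\mathbb E\|\tilde w^y\|^2+4b^2q\ge2b^2(1-1/M-o(1)).$$

By (3) and (4), whp $F\ge\frac12(1-k/b)\|w\|^2-kb/2$. Here $k/b\to0$, while $kb$ and $H$ are $o(\ell)$. Lemma A.1 with $\Lambda=2b^2$ gives $D\ge b^2(1-1/M)-o(\ell)$. Finally, $b^2\sim2s^2\ell$. ∎

**Lower bound in Proposition 4.2.** For bounded $H$ this follows from the previous bound, because $2(1-1/M)\ge1$. So let $H\to\infty$, and put

$$k=\min(H,\ell)^{1/4},\qquad b_1=s(\sqrt{2\ell}-k),\qquad b_2=\sqrt{2H}-k,\qquad b=b_1+b_2 .$$

Take $\eta=0$ and $a=(b_1/b)\,w^{[b]}$. Then $\mathrm{Gain}=\int a\cdot dX-\|a\|^2/2$. By Lemma A.3 and (6), whp $F-\mathrm{Gain}>H-k^2/2$.

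On the other hand, if $\|w\|<b$ and the exceptional event in (4) does not occur, then

$$F-\mathrm{Gain}=\frac{b_2}b\int w\cdot dB+\frac{b_2^2}{2b^2}\|w\|^2\le kb_2+\frac{b_2^2}2=H-\frac{k^2}2 .$$

So $\|w\|\ge b$ whp. Using (3) and (4) again, whp

$$F-H\ge b^2/2-kb-H=(1-o(1))\big(2s\sqrt{H\ell}+s^2\ell\big).$$

Lemma A.1 concludes the proof. ∎

### A.3 Proof of Proposition 3.1(a)

Fano's inequality and $I(z;y)\le Ng$ let us assume that $H/N\to R\in[0,g]$. If $R=0$, then $t^*\sim2s\sqrt{H\ell}$ and Proposition 4.2 applies. So let $R>0$. Since $t^*=o(N)$, we may assume that $D=o(N)$. Choose

$$\sigma=e^{-R}\in[s,1),\qquad\rho=1-\sigma^2,\qquad\kappa=\frac\rho{1+s^2}.$$

With these choices,

$$1-\kappa=\frac{s^2+\sigma^2}{1+s^2},\qquad V(R)=\frac{s^2\rho}{1-\kappa}.$$

*Step 1: typical values.* Write $\approx$ for equality up to $o_P(N)$.

A set of standard Gaussian measure at most $e^{-cN}$ has $p'$-measure at most $(D+\log2)/(cN)=o(1)$. Hence $|z|^2\approx N$. Lemma A.1 with $\Lambda=N$ gives $(F-H)_+\approx0$. Inequality (6) with $a=0$ and $\eta=0$ gives $(H-F)_+\approx0$. Therefore

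$$\log\frac{p_y(z)}{\varphi_\sigma(z)}=F+N\log\sigma+\frac\rho{2\sigma^2}|z|^2\approx\frac{N\rho}{2\sigma^2}.$$

By (3), and by (4) with $b=\sqrt N$ and $k=N^{1/4}$, we obtain $\|w\|^2\approx N\rho$ and $\int w\cdot dB\approx0$. In particular, $v=w^{[\sqrt N]}$ equals $w$ whp. Define

$$\zeta=\frac{\|v\|^2-|\bar v|^2}{2\sigma^2N}\in\Big[0,\frac1{2\sigma^2}\Big].$$

We make no assumption on the law of $\zeta$. Whp $z-\bar v=\sigma B_1$, so $|z-\bar v|^2\approx\sigma^2N$. Also $\int v\cdot dX\approx N\rho$. These relations give

$$|\bar v|^2\approx N(\rho-2\sigma^2\zeta),\qquad z\cdot\bar v\approx N(\rho-\sigma^2\zeta),\qquad S(v)\approx N\zeta .\tag{7}$$

*Step 2: shift and dilate.* Take $a=\theta v$ and $\eta=\kappa\theta$, where $\theta$ is deterministic and of exact order $\sqrt{\ell/N}$. Thus $\theta\to0$ and $\theta\sqrt N\to\infty$. The displacement is

$$\Delta=\tilde z-z=\eta z-(1+\eta)\theta\bar v .$$

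Expanding the gain to first order and using (7),

$$\begin{aligned}\mathrm{Gain}&=\eta(N-|z|^2)+\theta\big(S(v)+z\cdot\bar v\big)+O_P(N\theta^2)\\&=N\theta\big[\rho(1+\zeta)+o_P(1)\big].\end{aligned}\tag{8}$$

For the cost we have the exact expression

$$\mathrm{Cost}=\frac{\xi\cdot\Delta}s+\frac{|\Delta|^2}{2s^2}-N\log(1+\eta)-\theta S(v)+N\theta^2\zeta .$$

Now $\xi\cdot z/s=|\xi|^2+\xi\cdot u/s=N+O_P(\sqrt N)$. By Lemma A.3, $\xi\cdot\bar v/s=-S(v)+O_P(\sqrt N)$. The first-order terms thus cancel up to $O_P(\theta\sqrt N)=o_P(N\theta^2)$, leaving

$$\mathrm{Cost}=\frac{N\eta^2}2+\eta\theta S(v)+N\theta^2\zeta+\frac{|\Delta|^2}{2s^2}+o_P(N\theta^2).$$

Substituting (7) and then the value of $\kappa$,

$$\begin{aligned}\frac{\mathrm{Cost}}{N\theta^2}&=\frac{\kappa^2}2+(1+\kappa)\zeta+\frac{\kappa^2-2\kappa(\rho-\sigma^2\zeta)+\rho-2\sigma^2\zeta}{2s^2}+o_P(1)\\&=\frac{\rho(1-\kappa)}{2s^2}(1+2\zeta)-\frac{\sigma^2-s^2}{s^2}\,\zeta+o_P(1)\\&\le\frac{\rho(1-\kappa)}{2s^2}(1+\zeta)^2+o_P(1).\end{aligned}\tag{9}$$

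*Step 3: choose the size of the perturbation.* Define $\theta_0$ by $N\theta_0^2\rho(1-\kappa)/(2s^2)=\ell$. Then

$$N\theta_0\rho=\sqrt{2NV(R)\ell}\sim t^*.$$

Fix $\tau\in(0,1)$, and let $\theta_j=(1-\tau)^j\theta_0$. Since $\zeta$ is bounded, there is a fixed finite range of indices in which some $j$ always satisfies

$$(1-\tau)^2\theta_0\le\theta_j(1+\zeta)\le(1-\tau)\theta_0 .$$

For that index, (8) and (9) give

$$\mathrm{Cost}\le(1-\tau)^2\ell+o_P(\ell),\qquad\mathrm{Gain}\ge(1-\tau)^2t^*-o_P(t^*).$$

Apply (5) and (6) with $r=\sqrt\ell$, and take a union bound over the finite range. We conclude that $F-H\ge(1-\tau)^3t^*$ whp. Lemma A.1 gives $D\ge((1-\tau)^3-o(1))\,t^*$, and $\tau$ is arbitrary. ∎

## Appendix B. Constructions

Constants $C$ in this appendix depend only on $\alpha$. We first prove a weak form of a standard density estimate (cf. Polyanskiy, Poor and Verdú, 2010).

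**Lemma B.1.** *Let $s\le\sigma\le1$. Let $v$ be uniform on the sphere of radius $r=\sqrt{N(\sigma^2-s^2)}$ in a subspace of dimension $N$ or $N-1$. Then $v+s\xi$ has density at most $C\sqrt N\varphi_\sigma$.*

*Proof.* Inside the subspace the density is

$$q_r(z)=\varphi_s(z)\,e^{-r^2/(2s^2)}\,\mathbb E\cosh(r\,z\cdot\omega/s^2),$$

where $\omega$ is a uniform unit vector. Hence $q_{r'}\ge e^{-1/(2s^2)}q_r$ whenever $r^2\le r'^2\le r^2+1$.

The density $\varphi_\sigma$ is the mixture of the $q_{r'}$ with $r'^2\sim(\sigma^2-s^2)\chi^2$. This mixture gives the above range weight at least $\mathbb P(N\le\chi^2\le N+1)\ge1/(C\sqrt N)$. In the remaining direction, if there is one, $\varphi_s\le\varphi_\sigma/s$. ∎

### B.1 Proof of Proposition 3.1(b)

Suppose first that $H/N\to R>0$. It suffices to achieve $D\le(1+o(1))t$ with $t=(1+\tau)t^*$ for every small fixed $\tau$, since a diagonal argument then removes $\tau$.

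*The code.* Put

$$\sigma=e^{-(H+t)/N}\in[s,1),\qquad K=\lceil(\sigma/s)^N\rceil .$$

Independently for each class, draw a center $\mu_y$ uniformly on the sphere of radius $\sqrt{N(1-\sigma^2)}$. Then draw $K$ independent vectors $v_{yj}$ uniformly on the sphere of radius $\sqrt{N(\sigma^2-s^2)}$ in $\mu_y^\perp$. Each codeword $u_{yj}=\mu_y+v_{yj}$ is uniform on the sphere of radius $\sqrt{N(1-s^2)}$.

Let $\Pi(z_1,\dots,z_N)=(-z_N,z_1,\dots,z_{N-1})$. The nuisance is a uniform pair $(j,m)\in[K]\times[2N]$, and we set $u=\Pi^mu_{yj}$. The random shift makes $\mathbb Eu_i=0$ and $\mathbb Eu_i^2=1-s^2$ hold exactly, for every codebook.

By convexity, the random shift does not increase $D$ or $J$. Our classifier will be invariant under $\Pi$. We may therefore compute with $z=u_{yj}+s\xi$. Probabilities below include the random codebook.

*Two scores.* Define

$$A_y(z)=\frac{\varphi_\sigma(z-\mu_y)}{M\varphi(z)},\qquad A_{yj}(z)=\frac{\varphi_s(z-u_{yj})}{MK\varphi(z)}.$$

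Expanding the squares at the true pair $(y,j)$ gives

$$A_y(z)=e^{t+Y_1},\qquad\tfrac12e^{t+Y_2}\le A_{yj}(z)\le e^{t+Y_2},$$

where $Y_i=h_i\cdot\xi-\frac{a_i}2(|\xi|^2-N)$ and

$$a_1=s^2(\sigma^{-2}-1),\quad a_2=1-s^2,\quad h_1=s(u_{yj}-v_{yj}/\sigma^2),\quad h_2=s\,u_{yj}.$$

Since $\mu_y\perp v_{yj}$, we have $h_i\cdot h_k=Na_i(1-a_k)$ for $i\le k$. Thus, for every codebook,

$$\mathrm{Cov}(Y_i,Y_k)=Na_i(1-a_k/2)\qquad(i\le k).$$

Let $V'=V((H+t)/N)$, so that $1/V'=1/a_1+1/(2-a_2)$. Consider the convex combination

$$Y=\frac{V'}{a_1}Y_1+\frac{V'}{2-a_2}Y_2 .$$

It has covariance $NV'$ with each $Y_i$, and hence variance $NV'$. Write $Y=h\cdot\xi-\frac a2(|\xi|^2-N)$, where $0<a<1$ and $|h|^2+Na^2/2=NV'$. For $0<\theta<1$,

$$\log\mathbb Ee^{-\theta Y}=\frac{\theta^2|h|^2}{2(1-\theta a)}-\frac N2\big(\log(1-\theta a)+\theta a\big)\le\frac{\theta^2NV'}{2(1-\theta)}.$$

Let $r=2\ell+2\log N$, which is $o(t)$. Chernoff's bound with $\theta=(t-r)/(NV')\to0$ gives

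$$\mathbb P\big(\max(Y_1,Y_2)\le r-t\big)\le\mathbb P(Y\le r-t)\le e^{-(1-o(1))(1+\tau)^2\ell}=o(e^{-\ell}).$$

*Error.* Classify by maximizing, over $y'$, the score

$$\sum_m\Big(A_{y'}+\sum_{j'}A_{y'j'}\Big)(\Pi^mz).$$

The true class scores at least $e^r/2$, except with probability $o(e^{-\ell})$. The codewords of the other classes are independent of $z$, whose density is at most $C\sqrt N\varphi$ by Lemma B.1. Their total score therefore has expectation at most $CN^{3/2}$. By Markov's inequality, the expected error is at most $o(e^{-\ell})+CN^{3/2}e^{-r}=o(e^{-\ell})$.

*Divergence.* The expected value of $D$ is $\mathbb E\log\sum_{y',j'}A_{y'j'}(z)$. Condition on $(y,j,\mu_y,v_{yj},\xi)$ and apply Jensen's inequality. By Lemma B.1, the other codewords of class $y$ contribute at most $C\sqrt NA_y(z)$ in expectation, and the other classes at most $C\sqrt N$. Hence

$$\mathbb ED\le\mathbb E\log\big(e^{t+Y_2}+C\sqrt Ne^{t+Y_1}+C\sqrt N\big)\le t+O(\sqrt N)=(1+o(1))\,t .$$

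*Marginals.* Let $p_i$ be the density of $z_i$ given the codebook, and let $\bar p=\mathbb Ep_i$. Then

$$\mathbb E\,\mathrm{KL}(p_i\|\varphi)=\mathrm{KL}(\bar p\|\varphi)+\mathbb E\,\mathrm{KL}(p_i\|\bar p).$$

A coordinate of a uniform point on the sphere of radius $\sqrt N$ has variance one and density proportional to $(1-x^2/N)^{(N-3)/2}$. A beta integral shows that its Fisher information is $1+6/(N(N-5))$. The Gaussian logarithmic Sobolev inequality and data processing then give $\mathrm{KL}(\bar p\|\varphi)\le3/(N(N-5))$.

The density $p_i$ is an average of $M$ independent densities, each bounded by $1/s$ and with mean $\bar p$. Conditioning on the true class and using Jensen's inequality as before,

$$\mathbb E\,\mathrm{KL}(p_i\|\bar p)\le\int\bar p\,\log\Big(1+\frac1{sM\bar p}\Big)\le\frac{\int\sqrt{\bar p}}{\sqrt{sM}}\le\sqrt{\frac{2\pi}{sM}}.$$

The last step is Cauchy–Schwarz with the weight $1+x^2$. Since $M$ is exponential in $N$, we obtain $\mathbb EJ\to0$.

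*Selecting a codebook.* By Markov's inequality, the error is at most $e^{-\ell}$ and $J=o(1)$ whp. For each fixed $\delta>0$, we also have $D\le(1+\delta)t$ with probability bounded away from zero. Some codebook therefore has all three properties.

Finally, suppose that $H/N\to0$. Use the construction on $\lceil H/R'\rceil$ units, for a small fixed $R'$. Fill the other coordinates of $u$ with independent $\mathcal N(0,1-s^2)$ nuisances, which changes neither $D$ nor $J$. Then let $R'\to0$ slowly, using $V(R')/R'\to2s^2$. ∎

### B.2 Upper bounds in Propositions 4.1 and 4.2

Take centered points $\mu_1,\dots,\mu_M\in\mathbb R^m$ whose squared pairwise distances are at least $8s^2(\ell+H)$. Rotate them so that their covariance is diagonal, and put $P=\mathbb E|\mu_y|^2$. Let $O$ consist of $m$ columns of a normalized $N\times N$ Hadamard matrix. With a standard Gaussian nuisance $n$, set

$$u=O\mu_y+\gamma(I-OO^{\mathsf T})n,\qquad\gamma^2=\frac{N(1-s^2)-P}{N-m}.$$

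Every $u_i$ is centered with variance $1-s^2$. Nearest-neighbor classification of $O^{\mathsf T}z$ has error at most $Me^{-(\ell+H)}=e^{-\ell}$.

Now let $N\to\infty$ with everything else fixed. The component of $z$ orthogonal to the columns of $O$ is an independent Gaussian of variance $1+O(1/N)$ in each direction, so it contributes $o(1)$ to $D$. By convexity,

$$D\le P/2+mg+o(1).$$

Each $z_i$ is the sum of a centered variable $\nu=O(N^{-1/2})$ and an independent $\mathcal N(0,1-P/N)$. Its $\chi^2$-divergence from this Gaussian is

$$\mathbb Ee^{\nu\nu'/(1-P/N)}-1=O(N^{-2}),$$

where $\nu'$ is an independent copy of $\nu$. Its relative entropy from the moment-matched Gaussian $\mathcal N(0,1)$ is no larger. Hence $J\to0$.

It remains to choose the points. For bounded $M$, a regular simplex has $m=M-1$ and $P=4s^2(\ell+H)(1-1/M)$.

For general $M$ and $0<\delta<1$, Hoeffding's inequality provides $M$ unit vectors in dimension $m=\lceil5H/\delta^2\rceil$ with pairwise inner products at most $\delta$. Scaling and centering them gives $P\le4s^2(\ell+H)/(1-\delta)$.

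If $M\to\infty$ and $H=o(\ell)$, letting $\delta\to0$ slowly completes Proposition 4.1. If $H=O(\ell)$, the choice $\delta=1/2$ gives $D\le C(\ell+H)$. Together with Proposition 3.1(b), which covers small $\ell/H$, this completes Proposition 4.2. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Proposition 3.2

We first show that $V(R)/R$ is strictly increasing on $(0,g]$. Put $P=e^{2R}-1$ and $k=s^2/(1+s^2)$, so that $V=s^2P/(1+kP)$. Then

$$\frac d{dP}\log\frac VR=\frac1{P(1+kP)}-\frac1{(1+P)\log(1+P)}.$$

The condition $R\le g$ is equivalent to $k\le1/(2+P)$. Under this condition,

$$P(1+kP)\le\frac{2P(1+P)}{2+P}<(1+P)\log(1+P),$$

so the derivative is positive. The endpoint values follow from $V(g)=(1-s^4)/2$ and $V(R)\sim2s^2R$ as $R\to0$.

For the lower bound we may assume that $D=o(H)$. Then (2) and Fano's inequality give

$$\frac g{1+\lambda}-o(1)\le\frac HN\le g+o(1).$$

Proposition 3.1(a) and the monotonicity just proved give the claim.

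For the upper bound, apply Proposition 3.1(b) with $N=\lceil((1+\lambda)H+H^{3/4}\ell^{1/4})/g\rceil$. By (2),

$$I(z;x|y)\le Ng-I(z;y)=(\lambda+o(1))H .$$

When nuisances are unconstrained, use Proposition 4.2 for the lower bound and take $N/H\to\infty$ for the upper bound. ∎

### C.2 Proof of Corollary 4.3

For a variable $v$ of the chain, let $\pi(v)$ be the vector of posterior class probabilities. Each posterior is the conditional expectation of the preceding one. Hence $\mathbb E|\pi|^2$ is nonincreasing along the chain, and the quantities

$$\Delta_k=\mathbb E|\pi(u_k)-\pi(z_k)|^2=\mathbb E|\pi(u_k)|^2-\mathbb E|\pi(z_k)|^2$$

sum to at most one. All but $L/\log L$ layers therefore have $\Delta_k\le(\log L)/L$.

Let $\delta\to0$ be the final error, and let $G_k=\{\pi_y(u_k)\ge3/4\}$. Since

$$\mathbb E\pi_y(u_k)=\mathbb E|\pi(u_k)|^2\ge(1-\delta)^2,$$

we have $\mathbb P(G_k^c)\le8\delta$. If $G_k$ holds and the Bayes classifier of $z_k$ errs, then $\pi_y(z_k)\le1/2$, so the posterior has moved by at least $1/4$. This has probability at most $16\Delta_k$. Thus (S) holds for these layers with $\ell=\log(L/(16\log L))\sim\log L$, and Appendix A applies.

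Conversely, take one of our layers with $\ell=\log(L\log L)$. After each layer, sample a label from that layer's posterior and encode it again with a fresh nuisance. The sampled label is exactly uniform, so all layers have the same law. It differs from the previous label with probability at most $2e^{-\ell}$. The final error is therefore at most $2/\log L$. ∎

### C.3 Proof of Proposition 5.1

(a) The Gaussian layer with $u=\hat Wx$ has error at most $2e^{-\ell}$. Its law is within $o(1)$ of that of $z$ in total variation, which Appendix A allows.

(b) Fix one of our layers. Write $u=A\tilde u$, where $\tilde u\in\mathbb R^r$ is centered, has identity covariance, and has all moments finite. Let $O$ be a normalized $d\times d$ Hadamard matrix, and let $n\sim\mathcal N(0,I_{d-r})$ be independent. Set

$$x=O\binom{\tilde u}{n},\qquad\hat W=(A\ \ 0)\,O^{\mathsf T}.$$

Then $\hat Wx=u$. The input is centered, has identity covariance, and has kurtosis tending to $3$ uniformly over coordinates as $d\to\infty$. Let $z^{(d)}$ be the output of the log-normal layer.

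The numbers $\omega_{ij}=e^\alpha\hat W_{ij}^2$ are $O(1/d)$ and sum to one over $j$. Given $x$, the units are independent, with means $u_i$ and variances $s^2q_i$, where $q_i=\sum_j\omega_{ij}x_j^2$. Since $x$ differs from a standard Gaussian vector by a vector of norm $O_P(1)$, we have $q_i\to1$ in probability. Also $\mathbb Eq_i=1$.

We use Theorem 1.2 of Bobkov, Chistyakov and Götze (2014). It concerns independent centered variables $X_j$ with finite fourth moments, each within relative entropy $D_0$ of its moment-matched Gaussian. It states that their sum is within relative entropy $C(D_0)\sum_j\mathbb EX_j^4/(\sum_j\mathbb EX_j^2)^2$ of its moment-matched Gaussian. Applied conditionally on $x$ to the nonzero summands, it gives

$$\mathrm{KL}\big(p(z_i^{(d)}|x)\,\|\,\mathcal N(u_i,s^2)\big)\le C_\alpha\frac{\sum_j\omega_{ij}^2x_j^4}{q_i^2}+\frac{q_i-1-\log q_i}2 .$$

The first fraction is at most one and tends to zero in probability. For the second term, Jensen's inequality gives $(\log q_i)_-\le\sum_j\omega_{ij}(\log x_j^2)_-$. This is bounded in $L^2$, because the $x_j$ have uniformly bounded densities. Also $(\log q_i)_+\le\sqrt{q_i}$. Both terms therefore tend to zero in mean, and

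$$\mathbb E_x\mathrm{KL}\big(p(z^{(d)}|x)\,\|\,\mathcal N(u,s^2I)\big)\to0 .$$

The error converges by Pinsker's inequality. The differential entropy $h(z^{(d)}|x)$ converges because $\mathbb Eq_i=1$.

By data processing, the joint, marginal and class-conditional laws of $z^{(d)}$ converge in relative entropy. The logarithms of the limiting densities grow at most quadratically, and the fourth moments of $z^{(d)}$ are bounded. The corresponding differential entropies therefore converge, and so do TC, $J$ and $I(z;x|y)$. ∎

## Appendix D. Q&A

**Does this contradict the bound of Achille and Soatto?** No. Their bound on the sum is our identity (2). What fails is the inference that the two terms can be improved together without limit.

**Can the assumption of Gaussian marginals be dropped?** Not entirely. With $N=M$ units, take the one-hot code

$$u_i=\sqrt{1-s^2}\;\frac{M1_{\{y=i\}}-1}{\sqrt{M-1}}.$$

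Its error is exponentially small in $M$, and $\mathrm{TC}(z)\le\mathrm{TC}(u)=(M-1)\log\frac M{M-1}\le1$. Here almost all of $D$ lies in $J$, because each unit takes rare and very large values.

**Is the depth bound attained by ordinary networks?** The lower bound covers every nonlinearity, provided that each layer is a Gaussian layer. The matching stack decodes and re-encodes between layers. We do not know whether coordinatewise nonlinearities can achieve the same constants.
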